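\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MW}{\mathsf{MW}}
\newcommand{\PNC}{\mathsf{PNC}}
\newcommand{\BPNC}{\mathsf{BPNC}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Barrier Model-Predictive Control for Queueing Networks with Synchronized Queues: Throughput Optimality at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schoeffauer and Wunder showed that a model-predictive policy, $\PNC$, is throughput optimal in discrete-time queueing networks with Markov-modulated links, provided that each link moves a single packet. Their simulations suggested that this persists when links serve several queues jointly. We show that it does not: there are networks in which $\PNC$ attains an arbitrarily small fraction of the capacity, whatever its horizon. We then replace its quadratic objective by a logarithmic barrier potential and, when the prediction is open loop, add one linear constraint. The resulting policy is throughput optimal for every fixed horizon in networks with arbitrary joins, forks, batches and cycles. We assume only that arrivals are bounded and i.i.d., that every link is usable, and that every queue can be fed when the network starts empty. The policy uses no virtual queues, no terminal set and no load-dependent parameter, and its open-loop version does not need the arrival rates. At distance $\eps$ from the boundary of the capacity region, the time-averaged $p$-th moment of the backlog is $O(\eps^{-p})$ for every $p\ge1$. If slots without arrivals can occur, no policy achieves a better order.
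\end{abstract}

\begin{IEEEkeywords}
Predictive Network Control, Synchronized Queues, Barrier Functions, Jump-Markov Systems, Throughput Optimality
\end{IEEEkeywords}

\section{Introduction and Related Research}

In a \emph{conventional} queueing network, a link takes one packet from one queue and delivers it to at most one other queue. The max-weight policy ($\MW$) of Tassiulas and Ephremides \cite{TE} is throughput optimal in such networks. Empty queues do not disturb it, because a link whose only input is empty has no positive weight. This changes when queues are \emph{synchronized}, that is, when a link needs packets from several queues at once. A short queue can then block the service of a long one, and $\MW$ can lose throughput \cite{SW18}.

Schoeffauer and Wunder \cite{SW} brought model-predictive control (MPC) to networks whose links fail at random, with success probabilities driven by a Markov chain. Their policy, predictive network control ($\PNC$), plans $H$ slots ahead and applies the first move of the plan. Their main theorem states that $\PNC$ is throughput optimal in conventional networks. For synchronized queues they report simulations, and they suggest that $\PNC$ with a suitable horizon remains throughput optimal. This paper settles that question and extends their theorem to synchronized networks.

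Synchronization has also been studied in the theory of stochastic processing networks. The maximum pressure policies of Dai and Lin \cite{DL} are throughput optimal under an availability assumption that joins can violate. Jiang and Walrand \cite{JW} avoid this assumption by running $\MW$ on virtual queues. For general arrivals their guarantee is rate stability, which allows the backlog to grow sublinearly. Li et al.\ \cite{Li} also use virtual queues and obtain rate stability for acyclic service graphs. Huang and Neely \cite{HN} shift the $\MW$ weights by fixed target levels and obtain bounded mean backlog, under a condition that they verify for a class of acyclic networks in which each processor has a single output.

The most recent progress concerns stochastic matching on hypergraphs. Mathieu \cite{Ma} gives a maximally stable virtual-queue policy with backlog of optimal order. Nguyen and Bu\v{s}i\'c allow matchings to produce items, characterize stability \cite{NB2,NB4}, and approach the optimal cost up to an additive constant when there is a single bottleneck \cite{NBopt}. In these models any number of matchings can be performed in a slot, and they never fail. The results therefore do not cover the interference constraints, link failures and changing topology of \cite{SW}.

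Our \textbf{contribution} has three parts. i) We define \emph{barrier predictive network control} ($\BPNC$) and prove that it is throughput optimal for every horizon $H\ge 1$, with arbitrary integer inputs and outputs on the links. Arrivals are bounded and i.i.d., each link must be usable, and each queue must be feedable. The time-averaged $p$-th moment of the backlog is $O(\eps^{-p})$, where $\eps$ is the capacity margin (Theorem~\ref{thm:main}). ii) If slots without arrivals can occur, we show that this order is optimal among all policies (Theorem~\ref{thm:lower}). iii) We show that $\PNC$ has to be modified: in one network, at one arrival rate inside the capacity region, it is unstable for all horizons (Theorem~\ref{thm:pnc}). Even for $H=1$, we know of no earlier policy that is throughput optimal in this generality while using only the current physical state and no information on the load.

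Several ingredients have precedents. Meyn \cite{Me} studies $\MW$ with the gradient of a general function as weights, and Kanoria and Qian \cite{KQ} use steep congestion functions against underflow in closed networks. Our potential has the form of those in interior-point methods \cite{Ka}. Barrier costs \cite{WH}, decrease constraints on the first move \cite{MEC} and comparisons of value functions with consecutive horizons \cite{GR} are known in MPC. Averaging a Markov environment by Poisson's equation is standard, and so is projecting onto a bottleneck direction to obtain lower bounds (see \cite{ES,NB4}). The main new step is Lemma~\ref{lem:feed}. It shows that one symmetric barrier can be decreased near every face of the state space, in every network that we consider, at a rate that does not vanish in heavy traffic.

\section{System Model \& Prerequisites}

\subsection{System Model}

There are $n$ queues and $n_v$ links. The matrices $R^-,R^+\in\mathbb{N}^{n\times n_v}$ specify how many packets each link consumes and produces. We set $R=R^+-R^-$ and denote its columns by $r^j$. The queue vector $q_t\in\mathbb{N}^n$ evolves as
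\begin{equation}\label{eq:system}
q_{t+1}=q_t+RM_tv_t+a_t,\qquad v_t\in\cV(q_t),
\end{equation}
where, for a nonnegative matrix $C$ and a nonnegative vector $c$,
\[
\cV=\{v\in\{0,1\}^{n_v}: Cv\le c\},\qquad \cV(q)=\{v\in\cV: R^-v\le q\}.
\]
The two inequalities are the constituency and positiveness constraints of \cite{SW}. (Our $R^-$ has the opposite sign to theirs.) The network is conventional if every column of $R^-$ sums to one and every column of $R^+$ sums to at most one. We do not assume this.

The environment $(s_t)$ is a finite Markov chain with transition matrix $P$ and a unique stationary distribution $\pi$. It may be periodic. The matrix $M_t$ is diagonal, with independent Bernoulli entries and mean $W^{s_t}$. The arrivals $a_t$ are i.i.d.\ with finite support $\cA\subset\mathbb{N}^n$ and mean $\bar a\neq0$. We let $\alpha>0$ be a lower bound on the probability of each point of $\cA$. Given the history up to and including the choice of $v_t$, the variables $M_t$, $a_t$ and $s_{t+1}$ are independent and have the laws just described. The initial state $(q_0,s_0)$ is deterministic. We write $|\cdot|$ for the $1$-norm, $\|\cdot\|$ for the Euclidean norm and $e_j$ for unit vectors.

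Call queue $i$ a \emph{source} if $\bar a^i>0$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] \emph{Every link is usable:} $e_j\in\cV$ and $\bar w_j:=\sum_s\pi^sW^s_{jj}>0$ for all $j$.
\item[(A2)] \emph{Every queue can be fed:} the queues can be numbered so that each queue $i$ that is not a source has a link $j(i)$ with $R^+_{i,j(i)}\ge1$ and $R^-_{l,j(i)}=0$ for all $l\ge i$.
\end{itemize}
For an irreducible environment and an initially empty network, these assumptions lose no generality. A link that violates (A1) never transmits and can be deleted. For (A2), number the sources first, and then keep numbering the outputs of links whose inputs are all numbered. The queues left over stay empty forever, so they can be deleted together with the links that consume from them. Note that (A2) permits cycles. Our policy does not use the numbering.

\subsection{Control Policies and Throughput Optimality}

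A policy chooses $v_t\in\cV(q_t)$ from the history, which includes $q_t$ and $s_t$, and may randomize. It \textbf{stabilizes} the system if
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E|q_t|<\infty .
\]

For a price vector $y\in\mathbb{R}^n$, the \emph{gain} of a control vector and the largest possible gain are
\[
\Gamma(y,s,v)=-y\T RW^sv,\qquad \gamma(y,s)=\max_{v\in\cV}\Gamma(y,s,v).
\]
A bar over a function of $s$ denotes its average under $\pi$, as in $\bar\gamma(y)=\sum_s\pi^s\gamma(y,s)$. If positiveness is ignored, the attainable mean drifts form the set
\[
\cD=\Big\{\bar a+\sum_s\pi^sRW^sx^s:\ x^s\in\operatorname{conv}\cV\Big\}.
\]
Let $\cE$ be the linear span of $\cA$ and the columns of $R$. Then $\cD\subset\cE$, and $q_t\in q_0+\cE$ for all $t$. The \textbf{margin} of the system is
\begin{equation}\label{eq:margin}
\eps=\min_{y\in\cE,\ \|y\|=1}F(y),\qquad\text{where}\quad F(y)=\bar\gamma(y)-y\T\bar a=\max_{d\in\cD}\,(-y\T d).
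\end{equation}
The margin is positive exactly when $\cD$ contains a ball of $\cE$ around the origin, and it is then the largest radius of such a ball. For $\cE=\mathbb{R}^n$, this means that $\bar a$ lies in the interior of the capacity region, at distance $\eps$ from its boundary. Working in $\cE$ also admits networks with conservation laws, such as fork-join networks.

A policy is \textbf{throughput optimal} if it stabilizes the system whenever $\eps>0$. No policy can do so when $\eps<0$ (Theorem~\ref{thm:lower}). In conventional networks, the load condition used in \cite{SW} implies $\eps>0$ (Proposition~\ref{prop:conv}).

\section{Barrier Predictive Network Control ($\BPNC$)}

We first recall $\PNC$. Let $(q,s)$ be the current state and let $\bar W_t=\sum_{s'}(P^t)_{ss'}W^{s'}$, so that $\bar W_0=W^s$. Given an arrival forecast $\tilde a\ge0$, a plan $u_0,\dots,u_{H-1}$ is feasible if
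\begin{equation}\label{eq:plan}
u_t\in\cV,\qquad R^-u_t\le q+t\tilde a+R\sum_{\tau<t}u_\tau\qquad(0\le t<H).
\end{equation}
$\PNC$ takes $\tilde a=\bar a$ and applies the first move of a feasible plan that minimizes
\begin{equation}\label{eq:pnc}
\sum_{t=0}^{H-1}(H-t)\big(2q+(H+1+t)\bar a\big)\T R\bar W_tu_t .
\end{equation}
This is the program of \cite[Table~I]{SW}, with the signs in the positiveness constraint chosen to agree with the system model. It arises from the stage cost $\|q\|^2$, which attaches no value to keeping a stock in a short queue.

We use a different stage cost. For $q\in\mathbb{R}^n_+$, let
\begin{equation}\label{eq:L}
N=1+|q|,\qquad z^i=q^i+\sqrt N,\qquad L(q)=2\log N-\frac1n\sum_{i=1}^n\log z^i .
\end{equation}
The \emph{barrier prices} are the components of $g(q)=\nabla L(q)$:
\begin{equation}\label{eq:g}
g^i(q)=\frac{\kappa}{N}-\frac1{nz^i},\qquad \kappa=2-\frac1{2n}\sum_{l=1}^n\frac{\sqrt N}{z^l}\in\Big[\frac32,2\Big].
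\end{equation}
When the backlog is large, a queue that holds only a small share of it has a negative price, so the controller is rewarded for filling it. Linearizing $L(q_1)+\dots+L(q_H)$ at the current state gives weight $H-t$ to the gain in slot $t$. As in \cite{SW}, we distinguish between relaxed and true prediction.

i) \emph{Relaxed (open-loop) prediction.} Let
\[
\gamma_1(y,q,s)=\max\{\Gamma(y,s,v):\ v\in\cV(q),\ |v|\le1\}\ \ge0
\]
be the best gain available from at most one link. With $g=g(q)$, the policy applies the first move of a solution of
\begin{equation}\label{eq:bpnc}
\min\ \sum_{t=0}^{H-1}(H-t)\,g\T R\bar W_tu_t
\qquad\text{subject to \eqref{eq:plan} and}\qquad
\Gamma(g,s,u_0)\ge\frac1H\gamma_1(g,q,s).
\end{equation}
This binary linear program has the same variables as $\PNC$ and one more constraint, which we call the \emph{guard}. It is always feasible, since one can play a maximizer of $\gamma_1$ and then idle. The forecast $\tilde a\ge0$ is arbitrary. With $\tilde a=0$, the policy needs no knowledge of the arrivals.

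ii) \emph{True (closed-loop) prediction.} Let $(q',s')$ denote the random successor of $(q,s)$ under $v$. Put $\phi_0=0$ and, for $m\ge1$,
\begin{equation}\label{eq:dp}
\phi_m(y,q,s)=\max_{v\in\cV(q)}\Big\{\Gamma(y,s,v)+\frac{m-1}{m}\,\E\,\phi_{m-1}(y,q',s')\Big\}.
\end{equation}
Thus $m\phi_m$ is the largest expected value of $\sum_{t<m}(m-t)\Gamma(y,s_t,v_t)$ over all feedback rules. The policy applies a maximizer in \eqref{eq:dp} for $m=H$ and $y=g(q)$. This version uses the arrival law and has no guard.

Ties are broken arbitrarily. For $H=1$, both versions maximize $\Gamma(g(q),s,v)$ over $\cV(q)$.

From now on, $K$ and $\theta$ denote positive constants that may change from line to line. They may depend on $R^\pm$, $\cV$, $(W^s)$, $P$, $\cA$, $\alpha$, $H$, $q_0$ and the exponent $p$ below. They do not otherwise depend on the arrival law. In particular, they do not depend on $\eps$.

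\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $\eps>0$. For every horizon $H\ge1$, every initial state and every $p\ge1$, both versions of $\BPNC$ satisfy
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E|q_t|^p\le K\eps^{-p}.
\]
In particular, $\BPNC$ is throughput optimal for the system \eqref{eq:system}.
\end{theorem}

For $p=2$, summation by parts gives $\sum_{t\ge1}\E|q_t|^2/t^2<\infty$. Hence $q_t/t\to0$ almost surely, which is the notion of stability used in \cite{SW}. The next theorem shows that Theorem~\ref{thm:main} is sharp.

\begin{theorem}\label{thm:lower}
Assume (A1) and consider an arbitrary policy.
\begin{itemize}
\item[(a)] If $\eps<0$, then $\E|q_t|\ge|\eps|t-K$.
\item[(b)] Suppose that $0\in\cA$ and that at least one arrival law with support $\cA$ has positive margin. If the actual law has margin $\eps\ge0$, then for all $\ell\ge1$, with $K$ independent of $\ell$ and of the policy,
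\begin{equation}\label{eq:occupation}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Prob\big[|q_t|\le\ell\big]\le K\ell\eps .
\end{equation}
Hence the policy is not stabilizing if $\eps=0$, and $\liminf_T\frac1T\sum_{t<T}\E|q_t|^p\ge\theta\eps^{-p}$ for all sufficiently small $\eps>0$.
\end{itemize}
\end{theorem}

Under the hypotheses of (b), $\BPNC$ therefore stabilizes the system whenever any policy does. Nothing similar holds for $\PNC$.

\begin{theorem}\label{thm:pnc}
For every integer $k\ge2$, there is a network satisfying (A1) and (A2), with entries of $R$ in $\{-1,0,1\}$, a constant environment and a single Bernoulli source of rate $\lambda$, for which the following holds. The margin is positive for $0<\lambda<\frac1{2k}$. For every $\lambda\in\big(\frac1{k(k+1)},\frac1{2k}\big)$ and every $H\ge1$, the backlog under $\PNC$, started from the empty state, grows linearly with positive probability.
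\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

When all queues have comparable length, the positiveness constraints are inactive and the margin makes $L$ decrease. When some queue is relatively short, (A2) makes $L$ decrease. We combine these two estimates and then add a small correction to $L$ that accounts for the environment and for the prediction.

\subsection{Preliminaries}

Fix an integer $B\ge2$ with $B\ge|R^-\one|+|R^+\one|+\max_{a\in\cA}|a|$. Then $|q_{t+1}-q_t|\le B$ and $\eps\le B$. Write $\zeta=\zeta(q)=\min_iz^i$. By \eqref{eq:L},
\begin{equation}\label{eq:sizes}
1\le\sqrt N\le\zeta\le z^i\le2N,\qquad N/2\le e^{L}\le N^2/\zeta .
\end{equation}
Two points $q,q'\in\mathbb{R}^n_+$ are \emph{neighbors} if $|q'-q|\le B$. We call a function $G$ on $\mathbb{R}^n_+$ \emph{slow} if, for all neighbors,
\[
|G(q)|\le K/\zeta(q),\qquad|G(q')-G(q)|\le K/\zeta(q)^2 .
\]
Two rules follow directly from the definition.
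\begin{itemize}
\item[(S1)] A Lipschitz function that vanishes at the origin, applied to finitely many slow functions, gives a slow function.
\item[(S2)] A slow function stays slow when multiplied by a bounded function whose increments between neighbors are at most $K/\zeta(q)$.
\end{itemize}

\begin{lemma}\label{lem:slow}
The functions $1/N$, $1/z^i$ and $g^i$ are slow. For neighbors $q,q'$,
\[
\big|L(q')-L(q)-g(q)\T(q'-q)\big|\le K/\zeta(q)^2 .
\]
\end{lemma}
\begin{proof}
Between neighbors, $N$ changes by at most $B$ and $z^i$ by at most $2B$. Both are at least $1$, so they change by a factor of at most $1+2B$. Together with \eqref{eq:sizes}, this shows that $1/N$ and $1/z^i$ are slow. The function $N^{-1/2}$ is bounded and has increments at most $K/N\le 2K/\zeta$. Hence
\[
g^i=\frac2N-\frac{N^{-1/2}}{2n}\sum_l\frac1{z^l}-\frac1{nz^i}
\]
is slow by (S1) and (S2). The last claim follows by integrating $g$ along the segment from $q$ to $q'$.
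\end{proof}

The next lemma contains everything that we need to know about the policy.

\begin{lemma}\label{lem:move}
For each version of $\BPNC$ there is a function $\Psi(y,q,s)$, which vanishes at $y=0$ and is $HB$-Lipschitz in $y$, with the following property. If $v$ is applied in the state $(q,s)$ and $g=g(q)$, then
\begin{align}
\Gamma(g,s,v)&=\gamma(g,s)&&\text{if }q\ge HB\one,\label{eq:move1}\\
\Gamma(g,s,v)&\ge\tfrac1H\gamma_1(g,q,s)+\Psi(g,q,s)-\E\,\Psi(g,q',s')&&\text{for all }q.\label{eq:move2}
\end{align}
\end{lemma}
\begin{proof}
For relaxed prediction take $\Psi=0$, so that \eqref{eq:move2} is the guard. If $q\ge HB\one$, then every plan in $\cV^H$ satisfies \eqref{eq:plan}, because
\[
R^-u_t-R\sum_{\tau<t}u_\tau\le R^-\sum_{\tau\le t}u_\tau\le HB\one .
\]
The program \eqref{eq:bpnc} then separates over the slots. A maximizer of $\Gamma(g,s,\cdot)$ over $\cV$ satisfies the guard, and \eqref{eq:move1} follows.

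For true prediction, we claim that $\phi_m(y,q,s)$ takes the same value for all $q\ge mB\one$. This is clear for $m=0$. If $m\ge1$ and $q\ge mB\one$, then $\cV(q)=\cV$ and $q'\ge(m-1)B\one$. By induction, the expectation in \eqref{eq:dp} depends on neither $q$ nor $v$. This proves the claim, and the case $m=H$ gives \eqref{eq:move1}.

Next, $0=\phi_0\le\gamma_1\le\phi_1$. If $0\le\phi_{m-1}\le\phi_m$, then $\frac{m-1}m\phi_{m-1}\le\frac m{m+1}\phi_m$, and \eqref{eq:dp} gives $\phi_m\le\phi_{m+1}$. Thus $\phi_m$ is nondecreasing in $m$, and
\begin{align*}
\Gamma(g,s,v)&=\phi_H(g,q,s)-\tfrac{H-1}H\,\E\,\phi_{H-1}(g,q',s')\\
&\ge\tfrac1H\phi_H(g,q,s)+\tfrac{H-1}H\big(\phi_H(g,q,s)-\E\,\phi_H(g,q',s')\big).
\end{align*}
Since $\phi_H\ge\gamma_1$, this is \eqref{eq:move2} with $\Psi=\frac{H-1}H\phi_H$. Finally, $\Gamma$ is linear and $B$-Lipschitz in $y$. By induction, $\phi_m$ vanishes at $y=0$ and is $mB$-Lipschitz in $y$.
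\end{proof}

The margin provides a decrease of order $\eps/N$.

\begin{lemma}\label{lem:interior}
If $q\in\mathbb{N}^n\cap(q_0+\cE)$ and $N\ge6+8|q_0|$, then $F(g(q))\ge\eps/(8N)$.
\end{lemma}
\begin{proof}
By \eqref{eq:g},
\[
g\T q=\kappa\,\frac{N-1}N-\frac1n\sum_i\frac{q^i}{z^i}\ge\frac12-\frac3{2N},\qquad g\T q_0\le\frac{2|q_0|}N .
\]
Hence $g\T(q-q_0)\ge1/4$. Let $\Pi$ be the orthogonal projection onto $\cE$. Since $q-q_0\in\cE$ and $\|q-q_0\|\le2N$, we get $\|\Pi g\|\ge1/(8N)$. Because $\cD\subset\cE$, we have $F(g)=F(\Pi g)\ge\eps\|\Pi g\|$.
\end{proof}

Near the faces of the state space, the controls that attain $\gamma(g,s)$ may be blocked. We therefore look for a queue that is short, and also much shorter than the queues from which it can be fed. Number the queues as in (A2) and define
\[
\psi_i(q)=\Big(\frac1{z^i}-B\max_{l<i}\frac1{z^l}\Big)^+,\qquad
\omega_i(s)=\begin{cases}\alpha&\text{if $i$ is a source,}\\ W^s_{j(i)j(i)}&\text{otherwise,}\end{cases}
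\]
where an empty maximum is $0$. Put
\[
\rho_0(q,s)=\frac1{Hn^2}\sum_{i=1}^n\omega_i(s)\psi_i(q)-\frac{4B}N,\qquad
\theta_0=\frac{\min\{\alpha,\bar w_1,\dots,\bar w_{n_v}\}}{2Hn^2(2B)^n}.
\]

\begin{lemma}\label{lem:feed}
For all $q\in\mathbb{N}^n$ and all $s$, with $g=g(q)$,
\[
\frac1H\gamma_1(g,q,s)-g\T\bar a\ge\rho_0(q,s)
\qquad\text{and}\qquad
\bar\rho_0(q)\ge\frac{2\theta_0}\zeta-\frac{4B}N .
\]
\end{lemma}
\begin{proof}
The first inequality is the average over $i$ of
\begin{equation}\label{eq:each}
\frac1H\gamma_1(g,q,s)-g\T\bar a\ge\frac{\omega_i(s)\psi_i(q)}{Hn}-\frac{4B}N,
\end{equation}
which we now prove. We have $\gamma_1\ge0$, and \eqref{eq:g} gives
\begin{equation}\label{eq:arr}
-g\T\bar a\ge\frac{\bar a^i}{nz^i}-\frac{2B}N\ge-\frac{2B}N .
\end{equation}
This proves \eqref{eq:each} if $\psi_i=0$. It also proves it if $i$ is a source, since then $\bar a^i\ge\alpha$ and $1/z^i\ge\psi_i$.

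Suppose that $i$ is not a source and $\psi_i>0$, and let $j=j(i)$. Every $l<i$ has $z^l>Bz^i\ge B\sqrt N$. Therefore $q^l>(B-1)\sqrt N\ge B-1$, so $q^l\ge B$. Link $j$ consumes only from these queues, so $e_j\in\cV(q)$. Moreover,
\[
-g\T r^j=-\frac\kappa N\one\T r^j+\frac1n\sum_l\frac{R^+_{lj}-R^-_{lj}}{z^l}\ge-\frac{2B}N+\frac{\psi_i}n .
\]
Thus $\gamma_1\ge\omega_i(s)\psi_i/n-2B/N$. Together with \eqref{eq:arr}, this gives \eqref{eq:each}.

For the second inequality, choose $i$ to minimize $(2B)^iz^i$. Then $z^l\ge2Bz^i$ for all $l<i$, so $\psi_i\ge1/(2z^i)$. Comparison with a shortest queue gives $z^i\le(2B)^{n-1}\zeta$. Hence $\psi_i\ge(2B)^{-n}/\zeta$. All other terms of the sum in $\rho_0$ are nonnegative, and averaging over $\pi$ completes the proof.
\end{proof}

\subsection{Main Proof}

Consider a state $(q,s)$ with $q\in q_0+\cE$, the control $v$ chosen by $\BPNC$, and the successor $(q',s')$. Expectations are conditional on $(q,s,v)$. Functions written without an argument are evaluated at $q$.

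\emph{Step 1: Combining the two estimates.} Let $\delta=\theta_0/(12B)$ and define
\[
\chi(q)=\min\Big\{1,\Big(\frac{\min_iq^i}{\delta N}-1\Big)^+\Big\},\qquad
\rho(q,s)=\chi\,\big(\gamma(g,s)-g\T\bar a\big)+(1-\chi)\,\rho_0(q,s).
\]
The increments of $\chi$ between neighbors are at most $K/N$. By Lemma~\ref{lem:slow}, (S1) and (S2), the function $\rho(\cdot,s)$ is slow for each $s$.

Suppose that $N\ge N_0$, where $N_0\ge\max\{6+8|q_0|,\ HB/\delta,\ \delta^{-2}\}$ is a constant to be fixed in Step~3. If $\chi>0$, then $\min_iq^i>\delta N\ge HB$, so \eqref{eq:move1} applies. Take \eqref{eq:move1} with weight $\chi$ and \eqref{eq:move2} with weight $1-\chi$, and use Lemma~\ref{lem:feed}. This gives
\begin{equation}\label{eq:first}
\E\big[g\T(q'-q)\big]=g\T\bar a-\Gamma(g,s,v)\le-\rho(q,s)-(1-\chi)\big(\Psi(g,q,s)-\E\,\Psi(g,q',s')\big).
\end{equation}
If $\chi<1$, then $\zeta<2\delta N+\sqrt N\le3\delta N$, and so $4B/N\le\theta_0/\zeta$. Lemmas~\ref{lem:interior} and~\ref{lem:feed} therefore yield
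\begin{equation}\label{eq:rhobar}
\bar\rho(q)\ge\chi\,\frac\eps{8N}+(1-\chi)\,\frac{\theta_0}\zeta .
\end{equation}

\emph{Step 2: Correcting the potential.} Regard $\pi$ as a row vector. Since $\pi$ is the only stationary distribution, $Z=(I-P+\one\pi)^{-1}$ exists and satisfies
\begin{equation}\label{eq:poisson}
(I-P)Z=I-\one\pi .
\end{equation}
For all states, define
\[
h(q,s)=\sum_{\hat s}Z_{s\hat s}\,\rho(q,\hat s)+(1-\chi(q))\,\Psi(g(q),q,s),\qquad \Lambda(q,s)=L(q)-h(q,s).
\]
For fixed $(\hat q,\hat s)$, the function $q\mapsto(1-\chi(q))\Psi(g(q),\hat q,\hat s)$ is slow, with constants independent of $(\hat q,\hat s)$. Consequently $|h|\le K/\zeta$ and
\[
\Big|h(q',s')-\sum_{\hat s}Z_{s'\hat s}\,\rho(q,\hat s)-(1-\chi(q))\,\Psi(g(q),q',s')\Big|\le K/\zeta^2 .
\]
No regularity of $\Psi$ in its second argument is needed here. Taking expectations and using \eqref{eq:poisson}, we get
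\[
h(q,s)-\E\,h(q',s')\le\rho(q,s)-\bar\rho(q)+(1-\chi)\big(\Psi(g,q,s)-\E\,\Psi(g,q',s')\big)+K/\zeta^2 .
\]
When this is added to \eqref{eq:first}, the terms with $\rho(q,s)$ and with $\Psi$ cancel. By Lemma~\ref{lem:slow}, for $N\ge N_0$,
\begin{equation}\label{eq:Lambda}
\E\,\Lambda(q',s')-\Lambda(q,s)\le-\bar\rho(q)+K/\zeta^2,\qquad|\Lambda(q',s')-\Lambda(q,s)|\le K/\zeta .
\end{equation}

\emph{Step 3: The Lyapunov function.} Let $f=e^{(p+1)\Lambda}$ and write $\Delta f=\E f(q',s')-f(q,s)$. Since $h$ is bounded, \eqref{eq:sizes} gives
\begin{equation}\label{eq:fsize}
\theta N^{p+1}\le f\le K(N^2/\zeta)^{p+1}.
\end{equation}
On a bounded interval, $e^x\le1+x+Kx^2$. Hence \eqref{eq:Lambda} implies
\[
\Delta f\le(p+1)\,f\cdot\big(-\bar\rho+K_1/\zeta^2\big)\qquad(N\ge N_0),
\]
where the constant $K_1$ does not depend on $N_0$. Fix $N_0$ so large that also $K_1/\sqrt{N_0}\le\theta_0/2$. We claim that in every state under consideration
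\begin{equation}\label{eq:drift}
\Delta f\le-\theta\eps N^p+K\eps^{1-p}.
\end{equation}
There are three cases.
\begin{itemize}
\item Let $N\ge N_0$ and $\chi=0$. By \eqref{eq:rhobar} and $\zeta\ge\sqrt{N_0}$, we have $\Delta f\le-\theta_0f/(2\zeta)$. By \eqref{eq:fsize} and $\zeta\le2N$, this is at most $-\theta N^p$. Since $\eps\le B$, \eqref{eq:drift} follows.
\item Let $N\ge N_0$ and $\chi>0$. Then $\delta N\le\zeta\le2N$. By \eqref{eq:fsize}, $f$ lies between two constant multiples of $N^{p+1}$. By \eqref{eq:rhobar} and $\eps\le B$, we have $\bar\rho\ge\theta\eps/N$. Thus $\Delta f\le-2\theta\eps N^p+KN^{p-1}$ for suitable constants. The last term is at most $\theta\eps N^p$ if $N\ge K/(\theta\eps)$, and at most $K(K/\theta)^{p-1}\eps^{1-p}$ otherwise.
\item Let $N<N_0$. Then $\Delta f$ and $\eps N^p$ are bounded by constants, while $\eps^{1-p}\ge B^{1-p}$.
\end{itemize}
Finally, sum \eqref{eq:drift} along the trajectory and use $f\ge0$:
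\[
\theta\eps\sum_{t<T}\E(1+|q_t|)^p\le f(q_0,s_0)+TK\eps^{1-p}.
\]
Dividing by $\theta\eps T$ and letting $T\to\infty$ proves the theorem.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}

Let $y$ attain the minimum in \eqref{eq:margin}, and define
\[
\eta(s)=\sum_{\hat s}Z_{s\hat s}\,\gamma(y,\hat s),\qquad Y_t=y\T q_t-\eta(s_t).
\]
Let $b$ be a constant that bounds both $|\eta|$ and $|Y_{t+1}-Y_t|$. Write $\E_t$ for the expectation given the history up to and including $v_t$. By \eqref{eq:poisson}, under any policy,
\begin{equation}\label{eq:Y}
\E_t[Y_{t+1}-Y_t]=y\T\bar a-\Gamma(y,s_t,v_t)+\gamma(y,s_t)-\bar\gamma(y)\ge-\eps .
\end{equation}
Since $|q_t|\ge Y_t-b$, this proves (a).

For (b), we first show that the arrivals fluctuate in the direction $y$ when $\eps$ is small. Fix a law with support $\cA$ and positive margin, and let $a^*$ be its mean. Its drift set contains a small negative multiple of $R\one$. Hence $a^*+Rx=0$ for some vector $x$ with strictly positive entries. Let $\sigma=\max_{a\in\cA}|y\T a|$. By (A1),
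\[
-\bar w_j\,y\T r^j\le\bar\gamma(y)=\eps+y\T\bar a\le\eps+\sigma\qquad\text{for all }j .
\]
On the other hand, $\sum_jx^j\,y\T r^j=-y\T a^*\le\sigma$. These bounds together give $|y\T r^j|\le K(\eps+\sigma)$ for all $j$. The vectors $r^j$ and $a\in\cA$ span $\cE$, and $y$ is a unit vector of $\cE$. Therefore $\eps+\sigma\ge2\theta_1$ for some constant $\theta_1>0$.

If $\eps\ge\theta_1$, then \eqref{eq:occupation} holds with $K=1/\theta_1$. Otherwise $\sigma\ge\theta_1$. Since $0\in\cA$, the variable $y\T a_t$ then takes two values at distance at least $\theta_1$, each with probability at least $\alpha$. As $a_t$ is conditionally independent of $M_t$ and $s_{t+1}$,
\begin{equation}\label{eq:var}
\E_t(Y_{t+1}-Y_t)^2\ge\operatorname{Var}(y\T a_t)\ge\alpha\theta_1^2/2 .
\end{equation}

Let $D=\ell+2b$ and $\nu>0$. Take a function $\varphi$ whose derivative vanishes up to $-D$, rises linearly to $1$ at $D$, falls linearly to $0$ at $D+1/\nu$, and vanishes afterwards. Then $\varphi$ is bounded, $0\le\varphi'\le1$, $\varphi''\ge-\nu$ almost everywhere, and $\varphi''=1/(2D)$ on $(-D,D)$. If $|q_t|\le\ell$, both $Y_t$ and $Y_{t+1}$ lie in $[-D,D]$. Taylor's formula, \eqref{eq:Y} and \eqref{eq:var} give
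\[
\E\big[\varphi(Y_{t+1})-\varphi(Y_t)\big]\ge-\eps-\frac{\nu b^2}2+\frac{\alpha\theta_1^2}{8D}\,\Prob\big[|q_t|\le\ell\big].
\]
Average over $t<T$, let $T\to\infty$, and then let $\nu\to0$. Since $D\le(1+2b)\ell$, this proves \eqref{eq:occupation}.

If $\eps=0$, then \eqref{eq:occupation} forces the long-run mean backlog to be at least $\ell$, for every $\ell$. If $0<\eps\le1/(2K)$, take $\ell=1/(2K\eps)$. The right-hand side of \eqref{eq:occupation} is then $1/2$, so the long-run $p$-th moment is at least $\ell^p/2$.\hfill$\Box$

\section{Exemplary Applications}

\subsection{Conventional Networks with Dynamic Topology}

The theorem of \cite{SW} assumes that $\cD$ contains a negative multiple of $\one$. We check that Theorem~\ref{thm:main} covers these loads.

\begin{proposition}\label{prop:conv}
Consider a conventional network that satisfies (A1) and (A2). If $\cD$ contains a vector $d$ with strictly negative entries, then $\eps>0$.
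\end{proposition}
\begin{proof}
By compactness, it suffices to show that $F(y)>0$ for all $y\ne0$. Let $y_+$ be the positive part of $y$. Since $\cV$ is closed under switching off links,
\[
\gamma(y,s)=\max_{v\in\cV}\sum_jW^s_{jj}v^j(-y\T r^j)^+ .
\]
In a conventional network, $-y\T r^j$ has the form $y^l-y^i$ or $y^l$. Its positive part does not increase when $y$ is replaced by $y_+$. Also $y\T\bar a\le y_+\T\bar a$. Hence $F(y)\ge F(y_+)\ge-y_+\T d$, which is positive unless $y\le0$.

If $y\le0$, both $\bar\gamma(y)$ and $-y\T\bar a$ are nonnegative. Let $i$ be the first index with $y^i<0$. If $i$ is a source, then $-y\T\bar a>0$. Otherwise, the input queue of link $j(i)$ has price zero, and $\bar\gamma(y)\ge-\bar w_{j(i)}y^i>0$.
\end{proof}

In a conventional network, (A2) can be arranged for any initial state by never activating the links that leave unfed queues. Those queues keep their initial content. The other queues only lose inflow, so they inherit the hypothesis on $\cD$.

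\subsection{Networks with Synchronized Queues}

The joint-transmission example of \cite{SW} has three mutually exclusive links $(-1,0)\T$, $(0,1)\T$ and $(-1,-1)\T$, with success probabilities $\frac14$, $1$ and $1$. The margin is positive when $\bar a$ lies in the interior of the triangle with vertices $(0,0)$, $(0,-1)$ and $(1,1)$, that is, when
\[
0\le\bar a^2<\bar a^1<(1+\bar a^2)/2 .
\]
By Theorem~\ref{thm:main}, $\BPNC$ stabilizes all of these rates, already with $H=1$.

For an example with a conservation law, let jobs arrive at queue $1$ at rate $\lambda$, and take the fork-join network
\[
r^1=e_2+e_3-e_1,\qquad r^2=e_4-e_2,\qquad r^3=e_5-e_3,\qquad r^4=-e_4-e_5
\]
without constituency constraints. The quantity $q^2+q^4-q^3-q^5$ is conserved, so $\cD$ has no interior in $\mathbb{R}^5$. However, the four columns form a basis of $\cE$, and $\cD=\{R(x-\lambda\one):0\le x^j\le\bar w_j\}$. Theorem~\ref{thm:main} thus applies for all $0<\lambda<\min_j\bar w_j$.

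The network of Theorem~\ref{thm:pnc} is a variant of the first example, with several helper queues and an unreliable joint link.

\begin{proof}[Proof of Theorem~\ref{thm:pnc}]
Take a source queue $0$ and helper queues $1,\dots,k$. At most one of the following links can be active in a slot:
\begin{itemize}
\item the \emph{direct} link $-e_0$, with success probability $\frac1{k(k+1)}$;
\item for each helper $i$, the \emph{preparation} link $e_i$, with success probability $1$;
\item the \emph{joint} link $-(e_0+\dots+e_k)$, with success probability $\frac1k$.
\end{itemize}
The matrices $R^\pm$ are the positive and negative parts of $R$. Assumptions (A1) and (A2) hold.

Give the joint link a fraction $k\lambda$ of the slots and each preparation link a fraction $\lambda$. The mean drift is then zero. For $0<\lambda<\frac1{2k}$, these fractions are positive and sum to less than one. The $k+1$ links involved form a basis of $\mathbb{R}^{k+1}$, so perturbing the fractions yields a ball around the origin in $\cD$. Hence $\eps>0$.

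Now consider $\PNC$ in a state with $q^0\ge H$, where \eqref{eq:plan} imposes no restriction at queue $0$. Let
\[
\mu=\max_{1\le i\le k}q^i,\qquad b_t=(H-t)\big(2q^0+(H+1+t)\lambda\big)=2\sum_{\tau=t+1}^H(q^0+\tau\lambda).
\]
The numbers $b_0,\dots,b_{H-1}$ are positive and strictly decreasing. By \eqref{eq:pnc}, $\PNC$ maximizes a sum of rewards. In slot $t$, the direct link, the preparation of helper $i$ and the joint link earn, respectively,
\[
\frac{b_t}{k(k+1)},\qquad-2(H-t)q^i,\qquad\frac1k\Big(b_t+2(H-t)\sum_{i=1}^kq^i\Big).
\]

We claim that an optimal plan has at most $\mu$ joint activations. Suppose that it has $J>\mu$ of them, the last one in slot $t$. By \eqref{eq:plan}, each helper $i$ is prepared at least once before $t$. Let $t_i$ be the last such slot, and replace the moves in the slots $t_1,\dots,t_k,t$ by the direct link. The new plan is feasible. Indeed, for helper $i$ nothing changes before $t_i$, and the initial content and the preparations before $t_i$ supply at least $J-1$ packets, which is enough for all remaining joint activations. The reward increases by
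\[
\frac{b_t+\sum_ib_{t_i}}{k(k+1)}-\frac{b_t}k+2\sum_{i=1}^kq^i\Big(H-t_i-\frac{H-t}k\Big)>0,
\]
because $t_i<t$. This contradiction proves the claim.

It follows that an optimal plan never prepares a helper with $q^i=\mu$. Such a move is not needed for feasibility, and the direct link earns more. Therefore $\mu$ cannot increase in a slot that starts with $q^0\ge H$. A successful joint transmission lowers both $q^0$ and $\mu$ by one. Hence $X_t=q^0_t-\mu_t$ satisfies
\[
X_{t+1}-X_t\ge a^0_t-m_t\qquad\text{whenever }X_t\ge H,
\]
where $m_t$ is the entry of $M_t$ for the direct link. The variables $a^0_t-m_t$ are i.i.d.\ with mean $\lambda-\frac1{k(k+1)}>0$. With positive probability, their partial sums stay nonnegative forever and grow linearly. Thus, from any state with $X\ge H$, the backlog grows linearly with positive probability.

It remains to reach such a state from the empty network. With positive probability, each of the first $2H$ slots has an arrival, and the direct and joint links fail in all of them. On this event $q^0_H=H$ and $\mu_H\le H$. Then $q^0_{2H}=2H$ and $\mu_{2H}\le H$, so $X_{2H}\ge H$.
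\end{proof}

In this network, $\BPNC$ stabilizes every rate below $\frac1{2k}$ at every horizon. $\PNC$ stabilizes at most a fraction $\frac2{k+1}$ of that interval, however its horizon is chosen.

\section{Conclusion}

With synchronized queues, no choice of horizon makes $\PNC$ throughput optimal in general. With barrier prices, and a guard in the open-loop case, every horizon suffices under (A1) and (A2). All time-averaged backlog moments then have the optimal order in the margin, provided that slots without arrivals can occur.

The bounds concern a fixed network as the margin tends to zero. The constants obtained from our proof grow at least exponentially with the number of queues, and the policy deliberately holds stock in short queues, so we make no claim about optimal constants or light-traffic delay. Assumption (A2) also excludes closed loops that run only on packets present at time zero. Treating such loops, and finding the true dependence on the network size, remain open.

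\end{document}
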